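\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bLambda}{\boldsymbol{\Lambda}}
\newcommand{\tp}{^{\rm T}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Exp}{\mathrm{E}}
\newcommand{\Var}{\mathrm{V}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\lmin}{\lambda_{\min}(\R)}
\newcommand{\Vj}{\Var(\hat\beta^{\mathrm{D}}_j|\Z)}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
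\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}

\begin{document}
\title{An Elementary Proof of the Variance Rate for Information-Based Optimal Subdata Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Information-based optimal subdata selection (IBOSS) fits a linear regression to the rows of a large data set that have extreme covariate values. Wang, Yang and Stufken showed that the variance of a slope estimator then scales with the inverse squared range of the covariate in the full data. Their proof rests on limit theorems for extreme order statistics and on Hall's theory of relative stability. We give a short proof that uses neither. It has three features: (i) when the number of rows taken from each tail is fixed, the result is a deterministic inequality, valid for arbitrary covariates; (ii) the four cases in which this number grows follow together from Markov's inequality and a union bound; (iii) the domain-of-attraction assumption is not needed. We also give short proofs of the accompanying lower bound for random subsampling and of the limiting covariance matrices for normal and lognormal covariates.
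\end{abstract}

\section{Introduction}
When a regression data set has too many rows to analyze in full, one can fit the model to $k$ of its $n$ rows. These are often drawn at random, for example with probabilities based on leverage scores \citep{Ma2015}. \citet{WYS}, henceforth WYS, proposed instead to keep the $r$ lowest and $r$ highest rows for each of the $p$ covariates, so that $k=2pr$. Their main result on this IBOSS method is their Theorem~5. Under any of five conditions, it gives the variance of the $j$th slope estimator the order $p/(kd^2)$, where $d$ is the range of the $j$th covariate in the full data. The variance can therefore vanish as $n$ grows while $k$ stays fixed.

The proof in WYS first bounds the variance in terms of a quasi-range, the distance between the $r$th smallest and the $r$th largest value. It then compares the quasi-range with the range, and this is the difficult step. For fixed $r$ it uses Theorems~2.8.1 and 2.8.2 of \citet{Galambos1987} and a domain-of-attraction assumption. For growing $r$ and unbounded covariates it uses both a result of \citet{Hall1979} and a step inside Hall's proof. The closest later work is \citet{Wang2019}, which extends the theorem to a divide-and-conquer algorithm and retains the domain-of-attraction assumption. Other studies treat subdata that form a fixed fraction of the full data \citep{PronzatoWang2021,GlemserSchwabe2023} or develop more efficient selection algorithms \citep{Yang2026}. We are not aware of an earlier proof that avoids extreme value theory.

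Our proof rests on two observations. 1) The subdata contain the maximum and the minimum of each covariate, and these two values alone contribute at least $d^2/2$ to its centered sum of squares. For fixed $r$, the comparison with the quasi-range is thus unnecessary. 2) For growing $r$, the ratio that WYS assume to vanish is itself a Markov bound on the probability that the $r$th largest value is too small. The same assumption, read at a multiple of $n$, keeps the maximum from being too large.

Section~\ref{sec:frame} fixes the notation and treats random subsampling. Section~\ref{sec:alg} recalls the algorithm and states the inequality behind the first observation. Section~\ref{sec:prop} contains the main result, Theorem~\ref{thm:main}, and Section~\ref{sec:conc} concludes. Proofs are collected in the appendix. The main result needs only the least squares formula \eqref{eq:ls} and Sections~\ref{app:finite} and \ref{app:main}.

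\section{The framework}\label{sec:frame}
Consider the model
\[
 y_i=\beta_0+\z_i\tp\bbeta_1+\varepsilon_i=\x_i\tp\bbeta+\varepsilon_i,\qquad i=1,\dots,n,
\]
where $\z_i=(z_{i1},\dots,z_{ip})\tp$, $\x_i=(1,\z_i\tp)\tp$ and $\bbeta_1=(\beta_1,\dots,\beta_p)\tp$. Given the covariate matrix $\Z$, the errors are uncorrelated, with mean $0$ and variance $\sigma^2>0$.

Let $\cI$ be a set of $k$ rows chosen on the basis of $\Z$ alone, with covariate mean $\bar\z$, and put
\[
 \bS=\sum_{i\in\cI}(\z_i-\bar\z)(\z_i-\bar\z)\tp .
\]
The correlation matrix $\R$ of the subdata has entries $S_{jl}/\sqrt{S_{jj}S_{ll}}$. The least squares slope estimator $\bS^{-1}\sum_{i\in\cI}(\z_i-\bar\z)y_i$ has covariance matrix $\sigma^2\bS^{-1}$ and is uncorrelated with the mean response of the subdata. Hence
\begin{equation}\label{eq:ls}
 \Var(\hat\beta_0|\Z)=\sigma^2\Big(\frac1k+\bar\z\tp\bS^{-1}\bar\z\Big),
 \qquad
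 \Var(\hat\beta_j|\Z)=\frac{\sigma^2(\R^{-1})_{jj}}{S_{jj}},\quad j=1,\dots,p.
\end{equation}
If $\bS$ is singular, we set $\lmin=0$ and regard the variances as infinite. We read $1/0$ as $\infty$, and write $U_n\asymp_P W_n$ when $U_n=O_P(W_n)$ and $W_n=O_P(U_n)$.

\subsection{A lower bound for random subsampling}
The benchmark for IBOSS is a random subsample, drawn independently of the responses given $\Z$. Let row $i$ occur $\eta_i$ times, where $\Exp(\eta_i|\Z)=k\pi_i$. This covers sampling with and without replacement. Let $\tilde\bbeta$ be a weighted least squares estimator from the subsample, with positive weights that do not depend on the responses. Let $\Delta$ be the event that $\sum_i\eta_i\x_i\x_i\tp$ is nonsingular.

\begin{thm}[Theorem 1 of WYS]\label{thm:sub}
If $P(\Delta|\Z)>0$, then $\tilde\bbeta$ is unbiased given $\Z$ and $\Delta$, and in the Loewner ordering
\[
 \Var(\tilde\bbeta|\Z,\Delta)\ge\frac{\sigma^2P(\Delta|\Z)}{k}\Big(\sum_{i=1}^n\pi_i\x_i\x_i\tp\Big)^{-1}.
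\]
\end{thm}

As long as $\sum_i\pi_i\x_i\x_i\tp$ stays bounded and $P(\Delta|\Z)$ stays away from $0$, a larger $n$ cannot bring these variances below order $1/k$.

\section{The IBOSS algorithm and the spread of its subdata}\label{sec:alg}
\begin{alg}[WYS]\label{alg:1}
Let $k=2pr\le n$, where $r$ is a positive integer. For $j=1,\dots,p$ in turn, sort the rows not yet in $\cI$ by $z_{ij}$, and add the first $r$ and the last $r$ of them to $\cI$. Ties may be broken by any rule that depends only on $\Z$. The output $\hat\bbeta^{\mathrm{D}}$ is the least squares estimator from the rows in $\cI$.
\end{alg}

Let $z_{(1)j}\le\dots\le z_{(n)j}$ be the ordered values of covariate $j$ in the full data, and define
\[
 d_{sj}=z_{(n-s+1)j}-z_{(s)j},\qquad s=1,\dots,r.
\]
Thus $d_{1j}$ is the range, and $d_{1j}\ge\dots\ge d_{rj}\ge0$.

\begin{lemma}\label{lem:spread}
For every $\Z$ and every $j$, the subdata from Algorithm~\ref{alg:1} satisfy
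\[
 \frac12\sum_{s=1}^r d_{sj}^2\;\le\;S_{jj}\;\le\;\frac k4\,d_{1j}^2 .
\]
The upper bound holds for any subdata of size $k$.
\end{lemma}

Inequalities of this kind are classical. The upper bound is that of \citet{Popoviciu1935}. The lower bound applies the familiar inequality between range and standard deviation \citep[see][]{Thomson1955} to $r$ pairs of values. What matters here is to keep the term $s=1$, rather than replace every $d_{sj}$ by $d_{rj}$.

\begin{remark}
The D-optimality criterion equals $|\sum_{i\in\cI}\x_i\x_i\tp|=k|\R|\prod_jS_{jj}$, and $\lambda_{\min}^p(\R)\le|\R|\le1$. Lemma~\ref{lem:spread} therefore also gives the determinant inequalities in Theorems~2 and 3 of WYS:
\[
 k^{p+1}\Big\{\frac{\lmin}{4p}\Big\}^p\prod_{j=1}^pd_{rj}^2
 \le\Big|\sum_{i\in\cI}\x_i\x_i\tp\Big|
 \le\frac{k^{p+1}}{4^p}\prod_{j=1}^pd_{1j}^2 .
\]
\end{remark}

\section{Properties of the IBOSS estimator}\label{sec:prop}
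We begin with bounds that hold for every $n$.

\begin{thm}\label{thm:finite}
If $\lmin>0$, then $\Var(\hat\beta_0^{\mathrm{D}}|\Z)\ge\sigma^2/k$ and, for $j=1,\dots,p$,
\begin{equation}\label{eq:finite}
 \frac{4\sigma^2}{k\,d_{1j}^2}\;\le\;\Vj\;\le\;
 \frac{4p\sigma^2}{k\,\lmin}\,\min\Big\{\frac1{d_{rj}^2},\ \frac r{d_{1j}^2}\Big\}.
\end{equation}
\end{thm}

This contains Theorem~4 of WYS. Their upper bound has only the first term of the minimum. Their lower bound has an extra factor $1/\lambda_{\max}(\R)\le1$, which was already removed in Theorem~2 of \citet{Wang2019}.

In the main theorem, $n\to\infty$, and $r$ and $p$ may depend on $n$. Quantiles are defined by $F^{-1}(u)=\inf\{x:F(x)\ge u\}$.

\begin{thm}[Main theorem]\label{thm:main}
Fix $j\ge1$ and assume that $1/\lmin=O_P(1)$. Then
\begin{equation}\label{eq:quasi}
 \Vj=O_P\Big(\frac{p}{k\,d_{rj}^2}\Big).
\end{equation}
Assume in addition one of the following.
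\begin{itemize}
\item[(A)] The sequence $r$ is bounded.
\item[(B)] The values $z_{1j},\dots,z_{nj}$ are i.i.d.\ with distribution function $F_j$, $r/n\to0$, and for some $\epsilon\in(0,1)$,
\begin{align}
 \frac{r}{n[1-F_j\{(1-\epsilon)F_j^{-1}(1-n^{-1})\}]}&\to0
 &&\text{if the support is unbounded above,}\label{eq:up}\\
 \frac{r}{nF_j\{(1-\epsilon)F_j^{-1}(n^{-1})\}}&\to0
 &&\text{if the support is unbounded below.}\label{eq:low}
\end{align}
\end{itemize}
Then
\begin{equation}\label{eq:range}
 \frac{4\sigma^2}{k\,d_{1j}^2}\le\Vj=O_P\Big(\frac{p}{k\,d_{1j}^2}\Big).
\end{equation}
In particular, for fixed $p$,
\begin{equation}\label{eq:order}
 \Vj\asymp_P\frac{p}{k(z_{(n)j}-z_{(1)j})^2}.
\end{equation}
\end{thm}

\begin{remark}
Theorem~\ref{thm:main} contains Theorem~5 of WYS, whose conclusions are \eqref{eq:quasi} and \eqref{eq:order}. Their assumption $\liminf\lmin>0$ implies ours. Their case~1, fixed $r$, falls under (A). Their case~2, bounded support with $r/n\to0$, falls under (B). Their cases~3--5 impose \eqref{eq:up}, \eqref{eq:low} or both, according to which endpoints are infinite. Either condition forces $r/n\to0$, so these cases also fall under (B). They further assume that $F_j$ lies in an extreme value domain of attraction and that the tail conditions hold for every $\epsilon>0$; we need neither. Under (A), the rows need not be independent or identically distributed.
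\end{remark}

\begin{remark}\label{rem:p}
WYS allow $p$ to grow in \eqref{eq:quasi}, as we do in both \eqref{eq:quasi} and \eqref{eq:range}. The two-sided statement \eqref{eq:order} has to be read with $p$ fixed, in their theorem as in ours. Section~\ref{app:p} shows that its lower half can fail when $p\to\infty$.
\end{remark}

For two families of covariates, the limit of the whole covariance matrix is known.

\begin{thm}[Theorem 6 of WYS]\label{thm:gauss}
Fix $p$ and $r$. Let $\g_1,\dots,\g_n$ be i.i.d.\ $N(\mathbf0,\brho)$, where $\brho$ is a nonsingular correlation matrix. Let $\bmu\in\mathbb{R}^p$ and $\bPhi=\diag(\sigma_1,\dots,\sigma_p)$, with all $\sigma_j>0$.

(i) If $\z_i=\bmu+\bPhi\g_i$ and $\A_n=\diag(1,\sqrt{\log n},\dots,\sqrt{\log n})$, then
\[
 \Var(\A_n\hat\bbeta^{\mathrm{D}}|\Z)=\frac{\sigma^2}{2k}
 \begin{bmatrix}2&\mathbf0\tp\\ \mathbf0&p(\bPhi\brho^2\bPhi)^{-1}\end{bmatrix}
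 +O_P\Big(\frac1{\sqrt{\log n}}\Big).
\]

(ii) If $z_{ij}=\exp(\mu_j+\sigma_jg_{ij})$ and $\A_n=\diag(1,e^{\sigma_1\sqrt{2\log n}},\dots,e^{\sigma_p\sqrt{2\log n}})$, then
\[
 \Var(\A_n\hat\bbeta^{\mathrm{D}}|\Z)=\frac{2\sigma^2}{k}
 \begin{bmatrix}1&-\bu\tp\\-\bu&p\bLambda+\bu\bu\tp\end{bmatrix}+o_P(1),
\]
where $u_j=e^{-\mu_j}$ and $\bLambda=\diag(u_1^2,\dots,u_p^2)$.
\end{thm}

Like WYS, we use the regression decomposition of normal concomitants \citep{DavidGalambos1974}. We take limits of the selected rows themselves, however, rather than of the entries of the information matrix. The limit is a symmetric design in (i) and a one-way layout in (ii), so both covariance matrices can be read off.

\section{Concluding remarks}\label{sec:conc}
For fixed $k$, the IBOSS variance rate comes from a deterministic fact: the subdata have the same covariate ranges as the full data. Probability is needed only to show that, when $r$ grows, all $r$ pairs of extreme values are separated by a fixed fraction of the range.

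The proof of the main theorem uses only one property of the algorithm, namely that the subdata retain the $r$ smallest and $r$ largest values of each covariate. It thus applies to any selection of $2pr$ rows that depends on $\Z$ alone and has this property. As in WYS, the condition on $\lmin$ is an assumption. Some condition of this kind is necessary, since large ranges do not prevent collinearity.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:sub}}
\begin{proof}
We use the Cauchy--Schwarz argument familiar from the Cram\'er--Rao bound. Condition on $\Z$ throughout. The matrix $\bH=\Exp\sum_i\eta_i\x_i\x_i\tp=k\sum_i\pi_i\x_i\x_i\tp$ is positive definite, because $P(\Delta)>0$. Fix $\ba\neq\mathbf0$ and put $\bb=\bH^{-1}\ba$.

On $\Delta$ we have $\ba\tp\tilde\bbeta=\sum_ic_iy_i$, where the $c_i$ do not depend on the responses, $c_i=0$ unless $\eta_i\ge1$, and $\sum_ic_i\x_i=\ba$. So $\ba\tp\tilde\bbeta$ is unbiased given any subsample in $\Delta$, and its variance given $\Delta$ is $v=\sigma^2\Exp(\sum_ic_i^2|\Delta)$. Now
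\[
 (\ba\tp\bb)^2=\Big\{\Exp\Big(\sum_ic_i\x_i\tp\bb\,\Big|\,\Delta\Big)\Big\}^2
 \le\frac v{\sigma^2}\,\Exp\Big\{\sum_i\eta_i(\x_i\tp\bb)^2\,\Big|\,\Delta\Big\}
 \le\frac{v\,\bb\tp\bH\bb}{\sigma^2P(\Delta)}.
\]
Since $\ba\tp\bb=\bb\tp\bH\bb=\ba\tp\bH^{-1}\ba$, this gives $v\ge\sigma^2P(\Delta)\,\ba\tp\bH^{-1}\ba$.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:spread} and Theorem~\ref{thm:finite}}\label{app:finite}
\begin{proof}[Proof of Lemma~\ref{lem:spread}]
A row that is never selected was available at step $j$, where it was sorted after $r$ selected rows and before $r$ others. Deleting all such rows therefore leaves the $r$ smallest and the $r$ largest values of covariate $j$ unchanged. So the subdata contain $r$ disjoint pairs of values with differences $d_{1j},\dots,d_{rj}$. A pair $(a,b)$ contributes $(a-\bar z_j)^2+(b-\bar z_j)^2\ge(a-b)^2/2$ to $S_{jj}$, which gives the lower bound.

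For the upper bound, let $m=(z_{(1)j}+z_{(n)j})/2$. Then $S_{jj}\le\sum_{i\in\cI}(z_{ij}-m)^2\le kd_{1j}^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
We have $1\le(\R^{-1})_{jj}\le1/\lmin$, where the first inequality follows from $R_{jj}=1$ and the Cauchy--Schwarz inequality $1\le R_{jj}(\R^{-1})_{jj}$. Lemma~\ref{lem:spread} gives
\[
 \tfrac12\max\{rd_{rj}^2,\ d_{1j}^2\}\le S_{jj}\le\tfrac k4d_{1j}^2 .
\]
Substitute these bounds in \eqref{eq:ls} and use $2/r=4p/k$. The bound for the intercept is immediate from \eqref{eq:ls}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $w,w_1,w_2,\dots$ be i.i.d., and let $w_{(1)}\le\dots\le w_{(n)}$ be the ordered values of $w_1,\dots,w_n$. For all $t$ and $1\le s\le n$,
\begin{equation}\label{eq:two}
 P(w_{(n)}>t)\le nP(w>t),\qquad
 P(w_{(n-s+1)}<t)\le\frac{s}{nP(w\ge t)}.
\end{equation}
The first inequality is the union bound. The second is Markov's inequality: the waiting time for the $s$th index $i$ with $w_i\ge t$ has mean $s/P(w\ge t)$, and it exceeds $n$ exactly when $w_{(n-s+1)}<t$.

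The next lemma is a version of the sufficient condition for relative stability, due to \citet{Gnedenko1943} for the maximum and to \citet{Hall1979} for large order statistics. We derive it directly from \eqref{eq:two}.

\begin{lemma}\label{lem:tail}
Let $0<\theta<1$ and $1\le r=r_n\le n$. Suppose that the numbers $b_n$ satisfy
\[
 P(w>b_n)\le\frac1n\qquad\text{and}\qquad\frac{r}{nP(w\ge\theta b_n)}\to0 .
\]
Then $P(w_{(n-r+1)}\ge\theta^2w_{(n)})\to1$.
\end{lemma}

\begin{proof}
By \eqref{eq:two}, $P(w_{(n-r+1)}<\theta b_n)\to0$. It remains to show that $P(\theta w_{(n)}>b_n)\to0$. Fix a positive integer $K$. The second hypothesis implies $mP(w\ge\theta b_m)\to\infty$. Taking $m=Kn$, we get for large $n$
\[
 P(w\ge\theta b_{Kn})>\frac1n\ge P(w>b_n),
\]
which forces $\theta b_{Kn}\le b_n$. By \eqref{eq:two} again, $P(\theta w_{(n)}>b_n)\le nP(w>b_{Kn})\le1/K$, and $K$ is arbitrary.
\end{proof}

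\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first term of the minimum in \eqref{eq:finite} gives \eqref{eq:quasi}. The lower bound in \eqref{eq:range} is part of \eqref{eq:finite}. Under (A), the second term of the minimum gives the upper bound in \eqref{eq:range}.

Assume (B). The distribution $F_j$ is not a point mass, since otherwise $\bS$ would be singular. Fix $c$ strictly between the endpoints of its support, and fix $0<\theta<1-\epsilon$. For $z\sim F_j$, we check that Lemma~\ref{lem:tail} applies to both $w=z-c$ and $w=c-z$.

If $w$ is bounded above, let $b_n$ be the upper endpoint of its support, which is positive. Then $P(w>b_n)=0$ and $P(w\ge\theta b_n)$ is a positive constant, so $r/n\to0$ suffices.

Otherwise, take $b_n=F_j^{-1}(1-n^{-1})-c$ or $b_n=c-F_j^{-1}(n^{-1})$, respectively. Then $P(w>b_n)\le1/n$ and $b_n\to\infty$. Because $\theta<1-\epsilon$, for large $n$ we have, respectively,
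\[
 c+\theta b_n\le(1-\epsilon)F_j^{-1}(1-n^{-1})
 \qquad\text{or}\qquad
 c-\theta b_n\ge(1-\epsilon)F_j^{-1}(n^{-1}).
\]
So $nP(w\ge\theta b_n)$ is at least the denominator in \eqref{eq:up} or \eqref{eq:low}, as required.

The lemma now shows that, with probability tending to one,
\[
 z_{(n-r+1)j}-c\ge\theta^2(z_{(n)j}-c)
 \qquad\text{and}\qquad
 c-z_{(r)j}\ge\theta^2(c-z_{(1)j}).
\]
Adding these gives $d_{rj}\ge\theta^2d_{1j}$, so \eqref{eq:quasi} implies the upper bound in \eqref{eq:range}. For fixed $p$, \eqref{eq:range} gives \eqref{eq:order}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}
\begin{proof}
In both parts $z_{ij}$ is a strictly increasing function of $g_{ij}$, so we may run the algorithm on the $\g_i$. Put $a_n=\sqrt{2\log n}$, and let $w$ be standard normal with density $\phi$. For fixed $\delta>0$ and large $n$,
\begin{align*}
 nP(w>a_n+\delta)&\le ne^{-(a_n+\delta)^2/2}\le e^{-\delta a_n}\to0,\\
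 nP(w\ge a_n-2\delta)&\ge n\delta\phi(a_n-\delta)=\delta\phi(\delta)e^{\delta a_n}\to\infty .
\end{align*}
By \eqref{eq:two} and symmetry, the $k$ largest of $g_{1l},\dots,g_{nl}$ are $a_n+o_P(1)$, and the $k$ smallest are $-a_n+o_P(1)$.

Let $\brho_l$ be the $l$th column of $\brho$. The residuals $\g_i-g_{il}\brho_l$ are i.i.d.\ and independent of $(g_{1l},\dots,g_{nl})$. The residual in each of these $2k$ extreme rows therefore has a law that does not depend on $n$, and so is $O_P(1)$. At most $k-2r$ rows are removed before step $l$, so a row selected at that step is among the $k$ most extreme on its side. It thus satisfies
\begin{equation}\label{eq:rows}
 g_{il}=\pm a_n+o_P(1),\qquad \g_i=\pm a_n\brho_l+O_P(1),
\end{equation}
and each sign occurs for exactly $r$ of the rows selected at step $l$. With $\tilde\x_i=\A_n^{-1}\x_i$,
\[
 \Var(\A_n\hat\bbeta^{\mathrm{D}}|\Z)=\sigma^2\Big(\sum_{i\in\cI}\tilde\x_i\tilde\x_i\tp\Big)^{-1}.
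\]

(i) By \eqref{eq:rows}, $\tilde\x_i=(1,\pm\sqrt2\,\brho_l\tp\bPhi)\tp+O_P(1/a_n)$. The signs cancel in the off-diagonal blocks, and $\sum_l\brho_l\brho_l\tp=\brho^2$, so
\[
 \sum_{i\in\cI}\tilde\x_i\tilde\x_i\tp=\diag(k,\ 4r\bPhi\brho^2\bPhi)+O_P(1/a_n).
\]
Inversion is Lipschitz near a nonsingular matrix, and $4r=2k/p$. This proves (i).

(ii) The entry of $\tilde\x_i$ for covariate $j$ is $\exp\{\mu_j+\sigma_j(g_{ij}-a_n)\}$. By \eqref{eq:rows}, it tends in probability to $e^{\mu_j}$ for the $r$ upper rows of step $j$. It tends to $0$ for every other selected row, since $|\rho_{jl}|<1$ for $l\ne j$. The limiting design is thus a one-way layout, with $k/2$ points at the origin and $r$ points at $e^{\mu_j}$ on the $j$th axis, for each $j$.

For this design, the least squares estimators are $\bar y_0$ for the intercept and $u_j(\bar y_j-\bar y_0)$ for the slopes. Here the group means are uncorrelated, $\bar y_0$ has variance $2\sigma^2/k$, and $\bar y_1,\dots,\bar y_p$ have variance $\sigma^2/r=2p\sigma^2/k$. The covariance matrix of these estimators is the matrix in (ii). The limiting design has full rank, so continuity of inversion completes the proof.
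\end{proof}

\subsection{Proof of the claim in Remark~\ref{rem:p}}\label{app:p}
Let all $z_{ij}$ be independent and uniform on $[-1,1]$, and let $r=\lfloor n^{1/3}\rfloor$. This is an instance of (B), and of case~2 of WYS. A related calculation, with $k/n$ fixed, is in Section~5 of \citet{PronzatoWang2021}.

First fix $p$. Let $T_l$ consist of the $r$ lowest and $r$ highest rows for covariate $l$ in the full data. These sets are independent and uniformly distributed, so the probability that some two of them meet is at most $2p^2r^2/n\to0$. When they are disjoint, $\cI$ is their union. By \eqref{eq:two}, covariate $l$ tends uniformly in probability to $-1$ on one half of $T_l$ and to $1$ on the other half. The other covariates on $T_l$ are i.i.d.\ uniform and independent of covariate $l$. The law of large numbers then gives, in probability,
\[
 \frac{\bS}{k}\to\frac{p+2}{3p}\,\mathbf{I},\qquad
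 \R\to\mathbf{I},\qquad
 k\,d_{1j}^2\,\Vj\to\frac{12p\,\sigma^2}{p+2}<12\sigma^2 .
\]

Take $j=1$. For each $p$ there is thus an $n_p$ such that, for $n\ge n_p$, both $\lmin\ge1/2$ and $kd_{1j}^2\Vj\le12\sigma^2$ hold with probability at least $1-1/p$. Now let $p\to\infty$ so slowly that $n\ge n_p$. Then $1/\lmin=O_P(1)$, and along a subsequence $\liminf\lmin\ge1/2$ almost surely. Yet $\Vj=o_P\{p/(kd_{1j}^2)\}$, so \eqref{eq:order} fails. \qed

\end{document}
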